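\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\bin}[1]{\|#1\|_{\mathrm{bin}}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
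\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}{Informal Theorem}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Causal Calibration without Learnable Nuisances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinary calibration needs no assumption on the regression function. Existing guarantees for calibrating causal effects need the propensity score or the outcome regression to be learned accurately. We show that the cost of confounding can instead be bounded by the information that the treatment policy shares with the population, however complex either one is.

We treat the policy and the population as random. Our main bound replaces the usual product of nuisance \emph{errors} by a product of prediction \emph{regrets}, which can vanish when neither nuisance is learnable. If a common cause of entropy $\sH$ leaves mutual information $\sI$ between the two, Bayes forecasts estimate the average effect from $n$ records with error $O(\sqrt{(1+\sI)/n}+\sH/n)$, and each term is optimal. Finite mutual information yields an efficient estimator with no rate condition on either nuisance.

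Two further results hold for every fixed population. If the policy comes from one of $e^{\sH}$ known randomized procedures, the error is $O(n^{-1/2}+\sH/n)$. If its law is unknown but we see the decisions of $k$ exchangeable policies, a convex program calibrates on $B$ bins with mean squared error $O(B/n+1/k)$, which is optimal in $k$. Finally, independent mechanisms remove the nuisance term for arbitrary off-the-shelf algorithms, and for longitudinal, mediation and front-door effects.
\end{abstract}

\section{Introduction}

A model $\theta(X)$ of the conditional average treatment effect (CATE) is \emph{calibrated} if
\[
\E[Y(1)-Y(0)\mid\theta(X)]=\theta(X).
\]
For fully observed outcomes the analogous property is cheap. Histogram binning achieves it for every distribution, even when the regression function cannot be learned \cite{GR}. For causal effects, Whitehouse, Jung, Syrgkanis, Wilder and Wu \cite{WJSWW}, extending \cite{vdL}, reduce the problem to ordinary calibration by means of doubly robust pseudo-outcomes. They pay an additional term
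\[
\|(\wh\pi-\pi)\cdot(\wh\mu-\mu)\|_{L^2},
\]
where $\pi$ is the propensity score and $\mu$ the outcome regression. This term brings back the learning requirement that calibration otherwise avoids.

Consider a physician whose prescriptions depend on hundreds of chart entries, in ways that reflect habit as well as medicine. The response of a patient depends on the same entries in an equally intricate way. If neither function can be learned from the available records, the term above is of constant order. Worst-case lower bounds say that no estimator escapes this difficulty \cite{RR,BKW,JS}.

The hard instances behind those bounds, however, plant the \emph{same} hidden pattern in $\pi$ and in $\mu$. The physician must know something about the outcomes that the statistician cannot find in the whole dataset. Intricate habits alone do not give her that knowledge. This leads to the question of this paper: can the cost of causal calibration be bounded by what the policy knows about the population, without any bound on the complexity of either?

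\subsection{Our Contributions}

We answer this question affirmatively, with matching lower bounds. Let the population $P$ and the policy $\pi$ have an arbitrary joint law. Let $W$ be any further variable, thought of as an unobserved common cause of the two. The \emph{regret} of a nuisance learner is its cumulative excess squared loss over the best forecaster that sees the same records and also knows the joint law and $W$.

\begin{informal}
For any nuisance learners with regrets $R_\pi,R_\mu$, sequential doubly robust binning on $B$ bins of comparable mass satisfies
\[
\E\,\Cal(\wh\theta)\lesssim
\underbrace{\sqrt{\frac Bn}}_{\text{known nuisances}}
+\underbrace{\frac{\sqrt{B\,R_\pi R_\mu}}{n}}_{\text{product of regrets}}
+\underbrace{\sqrt{\frac{I(P;\pi\mid W)}{n}}}_{\text{shared information}} .
\]
\end{informal}

The choice $W=(P,\pi)$ turns regrets into errors and gives the familiar product rate. Other choices do not charge the learner for the part of a nuisance that no forecaster could have learned. Our results are organized by what is known about the policy.

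\begin{enumerate}
\item Section~\ref{sec:info} proves the bound above. It implies efficient estimation with no rate condition whenever the shared information is finite and the working prior is at finite divergence from the true law (Corollary~\ref{cor:bayes}). We also remove the outcome model altogether (Theorem~\ref{thm:dict}) and prove lower bounds (Theorem~\ref{thm:lower}).
\item Section~\ref{sec:rep} assumes no prior and no function class. Given the decisions of $k$ exchangeable policies on the same patients, a semidefinite program calibrates CATEs and, up to a logarithm, minimizers of general convex losses. The dependence on $k$ is optimal (Theorem~\ref{thm:rep}).
\item Section~\ref{sec:general} gives a one-call reduction to any algorithm for randomized trials (Theorem~\ref{thm:onecall}). It also shows that, for any number of independent mechanisms, the Bayes risk of any estimand is at most the sum of the risks of oracles who each lack only one mechanism (Theorem~\ref{thm:graph}).
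\end{enumerate}

Theorems~\ref{thm:dict} and~\ref{thm:rep} hold for each fixed population, on average over the policy. The other upper bounds average over all the mechanisms. Some knowledge of the law of a mechanism, or samples from it, is necessary: point masses are independent, so independence alone would include the worst case.

\subsection{Related Work}

\paragraph{Causal Calibration and Debiased Learning:} The guarantees of \cite{WJSWW,vdL} follow the product-rate analysis of \cite{DML,FS}. That rate is optimal when only nuisance errors are known \cite{BKW,JS}. It can be improved under smoothness \cite{HOIF}, or when a nuisance is close to a class with small stochastic error \cite{GYCF,Gu,HS}. In particular, \cite{GYCF,Gu} obtain a second-order remainder from a single learnable class. Theorem~\ref{thm:dict} is a result of this type when every procedure in its dictionary is deterministic. What it adds is that the randomness of a procedure is free, even if it makes the policy unlearnable. Sequential one-step estimation follows \cite{LvdL}. Our outcome forecasts in Theorem~\ref{thm:dict} combine defensive forecasting \cite{VTS} with the multiplicative update of \cite{CMS}.

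\paragraph{Independent Mechanisms:} Independent priors make treatment assignment ignorable for a Bayesian \cite{Rubin}. The frequentist failures that can follow are studied in \cite{RR,RBGK}. Closest to our question, Linero \cite{Linero} shows that in several high-dimensional models independent priors force the selection bias toward zero, and argues for dependent priors. We allow arbitrary priors, including those with large selection bias, and quantify the cost of dependence. Average-case guarantees under Gaussian process outcome models underlie kernel balancing \cite{Kallus}. Frequentist results for such priors require smoothness \cite{RvdV}. Independence of mechanisms is a basic postulate in causal discovery \cite{JSch}. Breunig \cite{Breunig} constrains the information between a unit's treatment and its potential outcomes in order to relax ignorability, whereas we keep ignorability and constrain the information between mechanisms.

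\paragraph{Information and Exchangeability:} Bounds of the form $\sqrt{I/n}$ are familiar from adaptive data analysis \cite{RZ}. Lemma~\ref{lem:info} is the argument that public discussion cannot increase mutual information \cite{Maurer,AC}. The variable $W$ plays the role it has in Wyner's common information \cite{Wyner}. Reweighting an observation pattern to be spectrally close to the all-ones matrix is used in semi-random matrix completion \cite{CG}. We combine this with the symmetry argument of conformal prediction \cite{VGS}.

\section{Calibration with Random Mechanisms}
\label{sec:setup}

A \emph{population} $P$ is a law of $(X,Y(0),Y(1))$ on $\calX\times[0,1]^2$. A \emph{policy} is a function $\pi:\calX\to[\kappa,1-\kappa]$, where $\kappa\in(0,1/4]$ is known. The pair $(P,\pi)$ is drawn once from a law $\Lambda$. Given the pair, $n$ units are drawn independently from $P$. Unit $t$ receives $A_t\sim\Bern(\pi(X_t))$, independently of its potential outcomes given $X_t$. We observe $Z_t=(X_t,A_t,Y_t)$ with $Y_t=Y_t(A_t)$. Write
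\[
\mu(a,x)=\E_P[Y(a)\mid X=x],\qquad \tau(x)=\mu(1,x)-\mu(0,x),\qquad \psi=\E_P\,\tau(X),
\]
and set $\pi_t(1)=\pi(X_t)=1-\pi_t(0)$. All spaces, including those indexing the mechanisms, are standard Borel, and evaluation maps are jointly measurable. Logarithms are natural. Constants $c,C>0$ depend only on $\kappa$.

\begin{definition}[Calibration error \cite{WJSWW}]
For a CATE model, $\Cal(\theta)=\|\theta-\E_P[\tau\mid\theta]\|_{L^2(P)}$. For a loss $\ell$ on the treated outcome, $\Cal_\ell(\theta)=\|\E_P[\partial\ell(\theta(X),Y(1))\mid\theta(X)]\|_{L^2(P)}$.
\end{definition}

Fix a partition $G_1,\dots,G_B$ of $\calX$, such as the level sets of a rounded initial model. Let $p_b=P(X\in G_b)$, $\gamma_b=\E_P[\tau\mid X\in G_b]$, $T_b=\{t:X_t\in G_b\}$ and $n_b=|T_b|$. Where $p>0$ appears in a bound, it is an almost sure lower bound on all $p_b$. For $\wh\theta=\sum_b\wh\nu_b\one_{G_b}$, define
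\[
\calE(\wh\theta)=\Big(\sum_bp_b(\wh\nu_b-\gamma_b)^2\Big)^{1/2}.
\]
This quantity controls both calibration and harm. Jensen's inequality gives $\Cal(\wh\theta)\le\calE(\wh\theta)$. Since $\sum_b\gamma_b\one_{G_b}$ is the projection of $\tau$ on the bins, every $\theta$ that is constant on bins satisfies $\|\wh\theta-\tau\|_{L^2(P)}\le\|\theta-\tau\|_{L^2(P)}+\calE(\wh\theta)$. Taking $B=1$ and $p=1$ amounts to estimating $\psi$.

Throughout, $W$ is any variable that is independent of the units given $(P,\pi)$. It is used only in the analysis.

\begin{definition}[Shared information]
Let $Q_t$ be the law of $(Y(0),Y(1))$ given $X=X_t$ under $P$. The \emph{shared information} and its restriction to the sample are the conditional mutual informations
\[
\sI=I(P;\pi\mid W),\qquad \sI_n=I(Q_{1:n};\pi_{1:n}\mid W,X_{1:n}).
\]
\end{definition}

Lemma~\ref{lem:info} shows that $\sI_n\le\sI$.

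We use nuisance learners sequentially. At step $t$ they see $X_{1:n}$ and $(A_s,Y_s)_{s<t}$. They then issue \emph{forecasts} $\wh\pi_t(1)=1-\wh\pi_t(0)\in[\kappa,1-\kappa]$ and $\wh\mu_t(0),\wh\mu_t(1)\in[0,1]$.

\begin{definition}[Errors and regrets]
Let $\calF_t=\sigma(W,X_{1:n},(A_s,Y_s)_{s<t})$. Put $\bar\pi_t(a)=\P(A_t=a\mid\calF_t)$ and $\bar\mu_t(a)=\E[Y_t\mid\calF_t,A_t=a]$. The \emph{errors} and \emph{regrets} of the forecasts are
\begin{align*}
\epsilon_\pi^2&=\frac1n\sum_t\E\big(\wh\pi_t(1)-\pi_t(1)\big)^2, &
R_\pi&=\sum_t\E\big(\wh\pi_t(1)-\bar\pi_t(1)\big)^2,\\
\epsilon_\mu^2&=\frac1n\sum_t\E\big(\wh\mu_t(A_t)-\mu(A_t,X_t)\big)^2, &
R_\mu&=\sum_t\E\big(\wh\mu_t(A_t)-\bar\mu_t(A_t)\big)^2 .
\end{align*}
\end{definition}

Since conditional expectations are projections,
\begin{equation}
\label{eq:pyth}
n\epsilon_\pi^2=R_\pi+\sum_t\E(\bar\pi_t(1)-\pi_t(1))^2,\qquad
n\epsilon_\mu^2=R_\mu+\sum_t\E(\bar\mu_t(A_t)-\mu(A_t,X_t))^2 .
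\end{equation}
The two sums are the unlearnable parts of the errors.

\begin{example}
\label{eg:laws}
The following cases recur below.
\begin{enumerate}
\item \textbf{Fixed mechanisms:} If $W=(P,\pi)$, then $\sI=0$, $R_\pi=n\epsilon_\pi^2$ and $R_\mu=n\epsilon_\mu^2$. This is the usual setting.
\item \textbf{Independent mechanisms:} If $P$ and $\pi$ are independent, take $W$ constant, so that $\sI=0$. Confounding may still be severe. Take a balanced function $h:\calX\to\{\pm1\}$ and independent signs $S_1,S_2$. With $\pi=\frac12+\frac14S_1h$ and $\mu(1,\cdot)=\frac12+\frac14S_2h$, the mean outcome of the treated is always biased by $\pm1/8$.
\item \textbf{Shared and private components:} Let $\pi=f(W,\xi)$ and $P=g(W,\zeta)$ with $W,\xi,\zeta$ independent. Here $W$ may describe known risk factors, while $\xi$ and $\zeta$ are random fields of any roughness in any dimension. Then $\sI=0$, although every learner may have errors of constant order.
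\item \textbf{Trained policies:} Let $\pi$ be the output of a randomized algorithm trained on $m$ earlier patients with binary outcomes, whose covariates and treatments are fixed and known. If $W\in\{0,1\}^m$ lists their outcomes, then $\sI=0$ and $W$ has entropy at most $m\log2$.
\end{enumerate}
\end{example}

\section{Calibration under Limited Shared Information}
\label{sec:info}

Algorithm~\ref{alg:seq} averages doubly robust pseudo-outcomes within bins. It differs from sample splitting in that the nuisance learners continue to learn during calibration.

\begin{algorithm}[ht]
\caption{Sequential Doubly Robust Binning}
\label{alg:seq}
\begin{algorithmic}[1]
\Require Records $Z_{1:n}$, bins $G_{1:B}$, nuisance learners.
\For{$t=1,\dots,n$}
\State Obtain forecasts $\wh\pi_t,\wh\mu_t$.
\State Set $\chi_t^a=\wh\mu_t(a)+\one\{A_t=a\}(Y_t-\wh\mu_t(a))/\wh\pi_t(a)$ and $\chi_t=\chi_t^1-\chi_t^0$.
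\EndFor
\State Let $\wh\nu_b$ be the mean of $\chi_t$ over $T_b$, clipped to $[-1,1]$ (zero if $n_b=0$).
\Ensure $\wh\theta=\sum_b\wh\nu_b\one_{G_b}$ and $\wh\psi=\frac1n\sum_t\chi_t$.
\end{algorithmic}
\end{algorithm}

\subsection{A General Bound on Calibration Error}

Let $\chi_t^*$ be the pseudo-outcome formed with the true nuisances. Then $\wh\psi^*=\frac1n\sum_t\chi_t^*$ is the efficient oracle estimator. The results of this subsection and the next are proved in Appendix~\ref{app:upper}.

\begin{theorem}
\label{thm:main}
For every $\Lambda$, every $W$ and all forecasts, Algorithm~\ref{alg:seq} satisfies
\begin{align}
\E\,\calE(\wh\theta)&\le C\left(\sqrt{\frac{B+\sI_n}{n}}+\frac{\sqrt{R_\pi R_\mu}}{n\sqrt p}\right),\label{eq:cal}\\
\E|\wh\psi-\wh\psi^*|&\le C\left(\frac{\epsilon_\pi+\epsilon_\mu\sqrt{1+\sI_n}}{\sqrt n}+\frac{\sqrt{R_\pi R_\mu}}{n}\right).\label{eq:ate}
\end{align}
The last term of \eqref{eq:cal} may be replaced by $\rho$, where
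\[
\rho^2=\frac1n\sum_t\E\big[(\wh\pi_t(1)-\bar\pi_t(1))^2(\wh\mu_t(A_t)-\bar\mu_t(A_t))^2\big].
\]
\end{theorem}

For $W=(P,\pi)$, the quantity $\rho$ is the cross-error of \cite{WJSWW} up to constants. For other $W$, the unlearnable parts in \eqref{eq:pyth} are absent from \eqref{eq:cal}. In \eqref{eq:ate} they appear only after division by $\sqrt n$.

To obtain small regrets, one can use the posterior predictive means under a working law $\Lambda_0$ on pairs $(P,\pi)$. We call these the \emph{$\Lambda_0$-Bayes forecasts}. They do not depend on $W$, so the next result holds for all $W$ at once.

\begin{corollary}
\label{cor:bayes}
Use the $\Lambda_0$-Bayes forecasts, and let $\sH_n=I(W;Z_{1:n}\mid X_{1:n})+\KL(\Lambda\|\Lambda_0)$. Then
\[
\E\,\calE(\wh\theta)\le C\left(\sqrt{\frac{B+\sI_n}{n}}+\frac{\sH_n}{n\sqrt p}\right).
\]
If $\Lambda,\Lambda_0$ and $W$ are fixed as $n\to\infty$, with $\sI<\infty$ and $\sH_n=o(\sqrt n)$, then $\sqrt n\,\E|\wh\psi-\wh\psi^*|\to0$.
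\end{corollary}

The first term of $\sH_n$ is at most the entropy of $W$. Thus a common cause and a misspecified prior both enter only at second order. For bins of comparable mass, the oracle rate $\sqrt{B/n}$ is attained when $\sI_n\lesssim B$ and $\sH_n\lesssim\sqrt n$.

As a special case, take $W$ constant and let $\Lambda_0$ be the product of the marginals of $\Lambda$. Then $\sH_n=\sI=I(P;\pi)$. Finite mutual information and knowledge of the marginals therefore suffice for efficiency, however slowly the nuisances can be learned.

\subsection{An Algorithm without an Outcome Model}

We next allow the population to be fixed and arbitrary. Let $\{\Lambda^w\}$ be a countable dictionary of laws on policies, with weights $\lambda_w>0$ summing to one. Let $\pi_t^w(a)$ be the predictive probability of $A_t=a$, given the covariates and $A_{1:t-1}$, when $\pi\sim\Lambda^w$.

We take $\wh\pi_t$ to be the predictive probability under the mixture $\sum_w\lambda_w\Lambda^w$. The outcome forecast for arm $a$ keeps a weight $u_e$ for each pair $e=(w,s)$ with $s\in\{\pm1\}^B$, starting from $u_e=\lambda_w2^{-B}$. At a step $t\in T_b$ it sets
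\begin{equation}
\label{eq:defensive}
c_t^e=\frac{\kappa s_b}{2}\left(\frac1{\wh\pi_t(a)}-\frac1{\pi_t^w(a)}\right),\qquad
\wh\mu_t(a)=\one\Big\{\sum_eu_ec_t^e>0\Big\}.
\end{equation}
It then multiplies $u_e$ by $1+c_t^e\one\{A_t=a\}(Y_t-\wh\mu_t(a))$.

\begin{theorem}
\label{thm:dict}
Fix any population $P$. Suppose that $\pi\sim\Lambda^W$ given an unobserved index $W$, whose law may depend arbitrarily on $P$. Let $\sH=\E\log(1/\lambda_W)$. With the forecasts above,
\[
\E\,\calE(\wh\theta)\le C\left(\sqrt{\frac Bn}+\frac{B+\sH}{n\sqrt p}\right).
\]
\end{theorem}

For the trained policies of Example~\ref{eg:laws} with a known training algorithm, $\psi$ is therefore estimated with error $O(n^{-1/2}+m/n)$. The statistician is consistent once she has many more records than the policy was trained on, and attains the parametric rate when $n\ge m^2$. The dictionary may also list all halting randomized programs that output a policy, in which case $\sH$ is of the order of the program's length. These forecasts need not be computationally tractable.

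\subsection{Lower Bounds}

Neither the square root on $\sI_n$ nor the linear dependence on entropy can be improved. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $1\le x\le n$. Each statement holds for some $\Lambda$, even for estimators that know $\Lambda$.
\begin{enumerate}
\item $W$ is constant, $\sI_n\le x$, and every estimator has $\E|\wh\psi-\psi|\ge c\sqrt{x/n}$.
\item $W$ has entropy at most $3x$ and determines $(P,\pi)$, and every estimator has $\E|\wh\psi-\psi|\ge cx/n$.
\end{enumerate}
The same bounds hold for $\E\,\Cal(\wh\theta)$, for every data-dependent model $\wh\theta$.
\end{theorem}

\section{Calibration from Replicated Policies}
\label{sec:rep}

We now drop all knowledge of the law of the policy and use samples from it instead.

\begin{ass}[Replicated policies]
\label{ass:rep}
The population $P$ is fixed. The policies $\pi^0,\dots,\pi^k$ are exchangeable and independent of the $n$ units. Their law is unknown and may depend arbitrarily on $P$. Given the policies and the units, the decisions $A_t^i\sim\Bern(\pi^i(X_t))$ are independent. All decisions are observed, but only $A_t=A_t^0$ is carried out.
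\end{ass}

The replicas could be second opinions from other physicians, or independent reruns of a training procedure. They need not resemble the deployed policy. Averaging them does not in general remove confounding, since it misses the deployed policy's own deviation from the average, which affects all units together. Algorithm~\ref{alg:rep} instead balances all $k+1$ rows of decisions jointly. Below, $\circ$ is the entrywise product and $\one\one^\top$ is the all-ones matrix.

\begin{algorithm}[ht]
\caption{Spectral Balancing}
\label{alg:rep}
\begin{algorithmic}[1]
\Require Decisions $(A_t^i)$, outcomes $Y_{1:n}$, index sets $T_{1:B}$.
\For{each nonempty bin $b$ and each arm $a$}
\State Form the $(k+1)\times n_b$ matrix $D^a_{it}=\one\{A_t^i=a\}$, $t\in T_b$.
\State Let $\omega^a$ be the least-norm minimizer of $\|D^a\circ\omega-\one\one^\top\|_{\op}$ over $\omega\in[0,1/\kappa]^{(k+1)\times n_b}$.
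\EndFor
\State Let $\wh\nu_b=n_b^{-1}\sum_{t\in T_b}(D^1_{0t}\omega^1_{0t}-D^0_{0t}\omega^0_{0t})Y_t$, clipped to $[-1,1]$ (zero if $n_b=0$).
\Ensure $\wh\theta=\sum_b\wh\nu_b\one_{G_b}$.
\end{algorithmic}
\end{algorithm}

Ties are broken by the Frobenius norm only to treat the rows symmetrically. One may instead shuffle the rows at random and solve the semidefinite program to additive accuracy one, which takes polynomial time.

\begin{theorem}
\label{thm:rep}
Under Assumption~\ref{ass:rep}, the following hold.
\begin{enumerate}
\item Algorithm~\ref{alg:rep} satisfies $\E\,\calE(\wh\theta)^2\le C\big(\frac Bn+\frac1{k+1}\big)$.
\item Let $\ell(\nu,y)$ be convex in $\nu\in[0,1]$, with a subgradient $\partial\ell\in[-1,1]$. Suppose that each $m_b(\nu)=\E_P[\partial\ell(\nu,Y(1))\mid X\in G_b]$ is continuous, with $m_b(0)\le0\le m_b(1)$. If $\wh\nu_b$ instead minimizes $\sum_{t\in T_b}D^1_{0t}\omega^1_{0t}\ell(\nu,Y_t)$, then
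\[
\E\,\Cal_\ell(\wh\theta)^2\le C\Big(\frac Bn+\frac1{k+1}\Big)\log(en).
\]
\item For all $n$ and $k$, there is a covariate space on which every procedure has $\E\,\Cal(\wh\theta)^2\ge c/(k+1)$ on some instance.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rep}. The theorem has three notable consequences.

First, suppose the policy was trained by an arbitrary black-box algorithm on $m$ i.i.d.\ historical records, and the statistician has $N$ other records from the same source. Retraining on disjoint batches gives $k=\lfloor N/m\rfloor$, and hence mean squared error $O(B/n+m/N)$. The algorithm need not be stable, consistent or reproducible.

Second, part 2 covers conditional quantiles under treatment whenever $Y(1)$ has no atoms. It needs none of the strong convexity, injectivity or model-dependent nuisance estimates used for this problem in \cite{WJSWW}.

Third, the algorithm uses the covariates only through the bins. The policies may therefore depend on confounders that the statistician never records.

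\section{General Algorithms and Estimands}
\label{sec:general}

The results of this section are proved in Appendix~\ref{app:general}.

\subsection{Off-the-Shelf Algorithms}

We return to the setting of Section~\ref{sec:setup}. A \emph{trial} from $P$ consists of i.i.d.\ records with $A\sim\Bern(1/2)$. Consider any algorithm that takes $m=\lceil\kappa n\rceil$ records, and any notion of failure determined by its output and $P$. For instance, failure may mean that the calibration error under some loss exceeds a stated rate.

Our reduction keeps record $t$ with probability $\kappa/\wh\pi_t(A_t)$ and runs the algorithm on the first $m$ records kept. Keeping fewer than $m$ counts as a failure.

\begin{theorem}
\label{thm:onecall}
Suppose that, for every $P$, the algorithm fails on a trial from $P$ with probability at most $\delta$. Let $\delta'=\delta+e^{-\kappa n/4}<1$ and $\Delta=\sI+2R_\pi/\kappa$. Then the reduction fails with probability at most
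\[
\min\left\{\delta'+\sqrt{\Delta/2},\ \frac{\Delta+\log2}{\log(1/\delta')}\right\}.
\]
\end{theorem}

Shared information thus costs only confidence: one pays the trial's rate at a failure level of order $e^{-C(1+\Delta)}$. No orthogonal loss is needed.

\subsection{Many Mechanisms}

Let a record $Z=(Z^1,\dots,Z^J)$ be generated by random kernels $K=(K_1,\dots,K_J)$, where $K_j$ is the law of $Z^j$ given $Z^{<j}$. Call a real estimand $\psi(K)$ \emph{multi-affine with bound $L$} if, for each $j$,
\[
\psi(K)=\E_K\,g_j(Z^{\le j})
\]
for a function $|g_j|\le L$ determined by the other kernels $K_{-j}$. Its usual nonparametric influence function is $\sum_j(g_j-\E_K[g_j\mid Z^{<j}])$, with variance $\sigma^2(K)=\sum_j\E_K\Var_K(g_j\mid Z^{<j})$.

Under overlap and bounded outcomes, examples include the longitudinal g-formula, the mediation formula and the front-door formula. Each integrates every kernel at most once, and $g_j$ is an importance weight times an iterated regression.

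\begin{theorem}
\label{thm:graph}
Let $\Lambda_0$ be any law under which $K_1,\dots,K_J$ are independent, and write $\E_0$ for expectation under it. Let $\wh\psi=\E_0[\psi\mid Z_{1:n}]$.
\begin{enumerate}
\item If $\psi$ is square integrable with values in a separable Hilbert space, then for all oracle estimators $\psi_j^\circ=\psi_j^\circ(Z_{1:n},K_{-j})$,
\[
\E_0\|\wh\psi-\psi\|^2\le\sum_j\E_0\|\psi_j^\circ-\psi\|^2 .
\]
\item If $\psi$ is multi-affine with bound $L$, then $\E_0(\wh\psi-\psi)^2\le JL^2/n$, and
\[
\limsup_{n\to\infty}n\,\E_0(\wh\psi-\psi)^2\le\E_0\,\sigma^2(K).
\]
\item In the setting of part 2, if $K$ is in fact drawn from an arbitrary law $\Lambda$, then
\[
\E(\wh\psi-\psi)^2\le CJ^2L^2\,\frac{1+\KL(\Lambda\|\Lambda_0)}{n}.
\]
\end{enumerate}
\end{theorem}

Under independent mechanisms, the efficiency bound is thus met on average for all these estimands, without smoothness, sparsity or any rate condition.

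\section{Conclusion}

We bounded the cost of causal calibration by the information shared between the policy and the population. Dependence carried by a common cause costs its entropy divided by $n$, and the remaining dependence costs the square root of its information divided by $n$. Complexity that is private to one mechanism costs nothing further, provided its law is known or, for the policy, can be sampled.

Two questions remain open. Our lower bound concerns $\sI_n$, and we do not know whether the expected absolute error can have a better dependence on the larger quantity $\sI$. Also, Section~\ref{sec:rep} treats policies that are fixed before the study. A polynomial-time counterpart for policies that adapt to outcomes during the study would be useful.

\appendix

\section{Error Decomposition Proofs}
\label{app:upper}

\subsection{Two Lemmas}

The first lemma says that knowing the population helps little in predicting treatments. Let $\calG_t=\calF_t\vee\sigma(Q_{1:n})$ and $\wt\pi_t(a)=\P(A_t=a\mid\calG_t)$. Write $\kl$ for the divergence between laws on $\{0,1\}$.

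\begin{lemma}
\label{lem:info}
We have $\sum_t\E\,\kl(\wt\pi_t\|\bar\pi_t)\le\sI_n\le\sI$. If $Q_{1:n}$ is replaced by $P$ in the definition of $\calG_t$, the sum is at most $\sI$.
\end{lemma}

\begin{proof}
Given $(W,P)$, the covariates are independent of $\pi$. Hence
\[
\sI=I(P,X_{1:n};\pi\mid W)\ge I(P;\pi\mid W,X_{1:n})\ge\sI_n .
\]
Let $J_t=I(Q_{1:n};\pi_{1:n}\mid\calF_t)$, so that $J_1=\sI_n$. Given $\calF_t$ and $\pi_{1:n}$, the treatment $A_t$ is independent of $Q_{1:n}$. The chain rule gives
\[
J_t=I(Q_{1:n};\pi_{1:n},A_t\mid\calF_t)=I(Q_{1:n};A_t\mid\calF_t)+I(Q_{1:n};\pi_{1:n}\mid\calF_t,A_t).
\]
Given $(\calF_t,A_t,Q_{1:n})$, the outcome $Y_t$ is independent of $\pi_{1:n}$. The last term therefore equals $I(Q_{1:n},Y_t;\pi_{1:n}\mid\calF_t,A_t)$, which is at least $J_{t+1}$. Since $I(Q_{1:n};A_t\mid\calF_t)=\E\,\kl(\wt\pi_t\|\bar\pi_t)$, summing over $t$ proves the first claim. The same argument with $(P,\pi)$ in place of $(Q_{1:n},\pi_{1:n})$ proves the second.
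\end{proof}

The second lemma passes from sums within bins to $\calE$. Call bin $b$ \emph{good} if $n_b\ge np_b/2$ and $p_b>0$. Chebyshev's inequality gives
\begin{equation}
\label{eq:bad}
\E\sum_bp_b\one\{b\text{ is not good}\}\le4B/n .
\end{equation}
For $\xi\in\mathbb R^n$, define the seminorm
\[
\bin{\xi}^2=\sum_{b\text{ good}}\frac1{n\,n_b}\Big(\sum_{t\in T_b}\xi_t\Big)^2 .
\]
Let $\gamma\in\mathbb R^n$ have entry $\gamma_b$ at each $t\in T_b$.

\begin{lemma}
\label{lem:bin}
If $\wh\nu_b$ is the clipped mean of $\xi_t$ over $T_b$, then $\calE(\wh\theta)\le\sqrt2\bin{\xi-\gamma}+\eta$, where $\E\eta^2\le16B/n$. Moreover, for any sequence $\xi$:
\begin{enumerate}
\item $\bin{\xi}^2\le\frac1n\sum_t\xi_t^2$.
\item $\bin{\xi}\le\frac{\sqrt2}{n\sqrt p}\sum_b\big|\sum_{t\in T_b}\xi_t\big|$.
\item If $\xi$ is a martingale difference sequence bounded by $L$, in a filtration whose initial $\sigma$-field determines $T_{1:B}$, then $\E\bin{\xi}^2\le L^2B/n$.
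\end{enumerate}
\end{lemma}

\begin{proof}
Clipping does not increase the distance to $\gamma_b\in[-1,1]$. On good bins $p_b\le2n_b/n$. On the others, use $(\wh\nu_b-\gamma_b)^2\le4$ and \eqref{eq:bad}. Part 1 is Cauchy--Schwarz. Part 2 uses $n_b\ge np/2$ on good bins. For part 3, extend the sum to all nonempty bins and note that $\E[(\sum_{t\in T_b}\xi_t)^2\mid T_{1:B}]\le L^2n_b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an arm $a$ and suppress it from the notation. Let $D_t=\one\{A_t=a\}$, $\mu_t=\mu(a,X_t)$ and $c_t=1/\wh\pi_t-1/\bar\pi_t$. Direct expansion gives
\begin{equation}
\label{eq:decomp}
\chi_t^a-\chi_t^{a,*}=U_t+V_t+M_t+N_t,
\end{equation}
where
\begin{align*}
U_t&=c_tD_t(Y_t-\wh\mu_t), &
V_t&=\frac{\wt\pi_t-\bar\pi_t}{\bar\pi_t}(\mu_t-\wh\mu_t),\\
M_t&=\frac{D_t-\wt\pi_t}{\bar\pi_t}(\mu_t-\wh\mu_t), &
N_t&=D_t\Big(\frac1{\bar\pi_t}-\frac1{\pi_t}\Big)(Y_t-\mu_t).
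\end{align*}
Split $U_t=U_t'+U_t''$ with $U_t''=\E[U_t\mid\calF_t]=c_t\bar\pi_t(\bar\mu_t-\wh\mu_t)$. The proof uses three filtrations. The sequences $U'$, $M$ and $N$ are bounded martingale differences for $\calF_t$, $\calG_t$ and $\calG_t\vee\sigma(\pi_{1:n})$, respectively.

\emph{The drift terms.} We have $|c_t|\le|\wh\pi_t-\bar\pi_t|/\kappa^2$, and
\[
\bar\pi_t(\bar\mu_t-\wh\mu_t)^2\le\E\big[(\bar\mu_t(A_t)-\wh\mu_t(A_t))^2\mid\calF_t\big].
\]
Therefore, using Cauchy--Schwarz for the first bound,
\begin{equation}
\label{eq:U}
\sum_t\E|U_t''|\le C\sqrt{R_\pi R_\mu},\qquad \sum_t\E(U_t'')^2\le Cn\rho^2 .
\end{equation}
Pinsker's inequality and Lemma~\ref{lem:info} give $\sum_t\E(\wt\pi_t-\bar\pi_t)^2\le\sI_n/2$. Overlap gives $\sum_t\E(\mu_t-\wh\mu_t)^2\le n\epsilon_\mu^2/\kappa$. Hence
\begin{equation}
\label{eq:V}
\sum_t\E V_t^2\le C\sI_n,\qquad \sum_t\E|V_t|\le C\epsilon_\mu\sqrt{n\sI_n}.
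\end{equation}

\emph{Calibration.} Given $(P,\pi)$ and $T_{1:B}$, the entries of $\chi^*-\gamma$ are independent, bounded and centered. By part 3 of Lemma~\ref{lem:bin}, each of $\chi^*-\gamma$, $U'$, $M$ and $N$ has expected seminorm at most $C\sqrt{B/n}$. Part 1 and \eqref{eq:V} give $\E\bin V\le C\sqrt{\sI_n/n}$. Parts 1 and 2 with \eqref{eq:U} give
\[
\E\bin{U''}\le C\min\Big\{\rho,\ \frac{\sqrt{R_\pi R_\mu}}{n\sqrt p}\Big\}.
\]
Summing over both arms proves \eqref{eq:cal} and its variant.

\emph{Average effect.} Orthogonality of martingale differences and \eqref{eq:pyth} give
\[
\E\Big(\sum_tM_t\Big)^2\le Cn\epsilon_\mu^2,\qquad
\E\Big(\sum_tU_t'\Big)^2+\E\Big(\sum_tN_t\Big)^2\le Cn\epsilon_\pi^2 .
\]
Combining these with \eqref{eq:decomp}, \eqref{eq:U} and \eqref{eq:V} proves \eqref{eq:ate}. \qed

\subsection{Proof of Corollary~\ref{cor:bayes}}

Compare the true law of $(A_t,Y_t)_{t\le n}$ given $(W,X_{1:n})$ with its law under $\Lambda_0$ given $X_{1:n}$. Their expected divergence is $I(W;Z_{1:n}\mid X_{1:n})$ plus the expected divergence between the two laws given $X_{1:n}$ alone. By data processing, this total is at most $\sH_n$.

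The chain rule writes the same total as a sum of one-step divergences for $A_t$ and for $Y_t$ given $A_t$. By Pinsker's inequality, each is at least twice the squared difference of the corresponding means. Thus $R_\pi+R_\mu\le\sH_n/2$, and \eqref{eq:cal} gives the first claim.

For the second claim, by \eqref{eq:ate} it suffices to show that $\epsilon_\pi,\epsilon_\mu\to0$. There is a $[0,1]$-valued regression estimator whose mean squared error at a fresh point tends to zero for every distribution with responses in $[0,1]$. This is Stone's theorem \cite{Stone}, applied after a Borel embedding of the regressors in $\mathbb R$. By dominated convergence, its error also tends to zero on average over $\Lambda$. The conditional means $\bar\pi_t$ and $\bar\mu_t(A_t)$ have no larger error than this estimator trained on $Z_{1:t-1}$. Both sums in \eqref{eq:pyth} are therefore $o(n)$, and so are the regrets. \qed

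\subsection{Proof of Theorem~\ref{thm:dict}}

Since $P$ is fixed, the likelihood of $\pi$ depends only on covariates and treatments. Hence $\wt\pi_t=\bar\pi_t=\pi_t^W$, and $V=0$ in \eqref{eq:decomp}. The mixture likelihood of $A_{1:n}$ is at least $\lambda_W$ times its likelihood under $\Lambda^W$. The chain rule and Pinsker's inequality then give $R_\pi\le\sH/2$.

Fix an arm. By \eqref{eq:defensive}, $(\sum_eu_ec_t^e)D_t(Y_t-\wh\mu_t)\le0$, so the total weight never exceeds one. Also $|c_t^e|\le1/2$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Thus every $e=(w,s)$ satisfies, on every sample path,
\[
\sum_tc_t^eD_t(Y_t-\wh\mu_t)\le\log(1/\lambda_w)+B\log2+\sum_t(c_t^e)^2 .
\]
Take $w=W$, and let $s_b$ be the sign of $\sum_{t\in T_b}U_t$. Taking expectations gives
\[
\E\sum_b\Big|\sum_{t\in T_b}U_t\Big|\le C(\sH+B+R_\pi)\le C(\sH+B).
\]
Apply part 2 of Lemma~\ref{lem:bin} to $U$, and part 3 to $\chi^*-\gamma$, $M$ and $N$. \qed

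\section{Lower Bound Proofs}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both constructions $X$ is uniform, $Y(0)=1/2$, $Y(1)$ is Bernoulli given $X$, and $S$ is a uniform sign. Since the law of $X$ is known, any model $\wh\theta$ defines the estimator $\E_P\wh\theta(X)$, whose error is at most $\Cal(\wh\theta)$. It therefore suffices to treat estimators of $\psi$.

\emph{Part 1.} Let $\calX=[N]$ and $r=\frac12\sqrt{x/n}$. Given $S$, draw independent pairs $(f(v),g(v))\in\{\pm1\}^2$ for $v\in[N]$, with probabilities
\[
\tfrac14\big(1+\tfrac12Srg-Srfg\big).
\]
Set $\pi=\frac12+\frac14f$ and $\mu(1,\cdot)=\frac12+\frac14g$. Given $S$, we have $\E f=0$, $\E g=Sr/2$ and $\E fg=-Sr$. Hence
\[
\P(A=1\mid S,X)=\tfrac12,\qquad \P(A=1,Y=1\mid S,X)=\tfrac14 .
\]
On the event that the covariates are distinct, the data are therefore independent of $S$. Also $\E|\psi-Sr/8|\le N^{-1/2}$. It follows that
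\[
\E|\wh\psi-\psi|\ge(1-n^2/N)\,r/8-N^{-1/2}\ge r/16
\]
for large $N$.

Mutual information is at most the divergence from any product law. Compare the sampled pairs with independent uniform signs, and use convexity in $S$ and $\KL\le\chi^2$. This gives $\sI_n\le n(r^2/4+r^2)\le x$.

\emph{Part 2.} We use the standard mixture over orthogonal functions, as in \cite{HS}. Let $d=\lceil x\rceil$, $\calX=\{\pm1\}^d$ and $\varepsilon^2=x/(64n)$. Let $h$ be uniform among the $2^d-1$ nonconstant parity functions. Then $W=(h,S)$ has entropy at most $(d+1)\log2\le3x$. Set
\[
\pi=\tfrac12(1+\varepsilon h),\qquad \mu(1,\cdot)=\tfrac12\big(1+S(\varepsilon h-\varepsilon^2)\big),
\]
so that $\psi=-S\varepsilon^2/2$.

Relative to the law with $\pi=\mu(1,\cdot)=1/2$, one record has density $1+h(X)u_S(A,Y)$. Here $u_S=-\varepsilon$ if $A=0$, and $u_S=\varepsilon(1+S(2Y-1)(1-\varepsilon^2))$ if $A=1$. In particular $|u_S|\le2\varepsilon$. By orthogonality of parities, the $n$-record mixture for either value of $S$ has $\chi^2$-divergence from the reference law at most
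\[
\frac{(1+4\varepsilon^2)^n-1}{2^d-1}\le\frac{e^{d/16}-1}{2^d-1}\le\frac1{10}.
\]
The two mixtures are thus within total variation distance $1/3$, and $\E|\wh\psi-\psi|\ge\varepsilon^2/3$.
\end{proof}

\section{Proofs for Replicated Policies}
\label{app:rep}

We use the following consequence of \cite[Theorem~4.4.5]{Vershynin}. An $m_1\times m_2$ matrix with independent centered entries bounded by $L$ has expected squared operator norm at most $CL^2(m_1+m_2)$.

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Fix a nonempty bin and an arm, and let $\Gamma=D^a\circ\omega^a-\one\one^\top$, with rows $\Gamma_0,\dots,\Gamma_k$. Let $\mathcal U$ be the $\sigma$-field of all covariates and potential outcomes.

The inverse probabilities $\omega_{it}=1/\P(A_t^i=a\mid\pi^i,X_t)$ are feasible. Given $\mathcal U$ and the policies, they produce a matrix with independent centered entries bounded by $1/\kappa$. By optimality,
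\[
\E[\|\Gamma\|_{\op}^2\mid\mathcal U]\le C(k+1+n_b).
\]
Given $\mathcal U$, the rows of $D^a$ are exchangeable. The least-norm minimizer is unique, so it commutes with row permutations. The rows of $\Gamma$ are therefore exchangeable as well. For any $\mathcal U$-measurable $y\in[-1,1]^{T_b}$, we obtain
\begin{equation}
\label{eq:row}
\E\big[\langle\Gamma_0,y\rangle^2\mid\mathcal U\big]
=\frac{\E[\|\Gamma y\|^2\mid\mathcal U]}{k+1}
\le Cn_b^2\Big(\frac1{n_b}+\frac1{k+1}\Big).
\end{equation}

Now take $y_t=\phi(Y_t(a))$ for a fixed function $|\phi|\le1$. The weighted mean $n_b^{-1}\sum_{t\in T_b}D^a_{0t}\omega^a_{0t}\phi(Y_t)$ equals the plain mean of $y$ plus $\langle\Gamma_0,y\rangle/n_b$. By \eqref{eq:row}, given $T_{1:B}$ it estimates $\E_P[\phi(Y(a))\mid X\in G_b]$ with mean squared error at most
\[
v_b=C\Big(\frac1{n_b}+\frac1{k+1}\Big),\qquad\text{and}\qquad
\sum_{b\text{ good}}p_bv_b\le C\Big(\frac Bn+\frac1{k+1}\Big).
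\]

\emph{Part 1.} Take $\phi(y)=y$ in both arms, and handle the bins that are not good by \eqref{eq:bad}.

\emph{Part 2.} Let $\wh m_b(\nu)$ be the weighted mean for $\phi=\partial\ell(\nu,\cdot)$. For $0<z<m_b(1)$, fix a deterministic $\nu_z$ with $m_b(\nu_z)=z$. If $m_b(\wh\nu_b)>z$, then $\wh\nu_b>\nu_z$ by monotonicity. Since $\wh\nu_b$ minimizes a convex function, this forces $\wh m_b(\nu_z)\le0$. Chebyshev's inequality and the symmetric argument give
\[
\P\big(|m_b(\wh\nu_b)|>z\mid T_{1:B}\big)\le2v_b/z^2 .
\]
Integrating over $z\le1$ gives $\E[m_b(\wh\nu_b)^2\mid T_{1:B}]\le Cv_b\log(en)$. Jensen's inequality gives $\Cal_\ell(\wh\theta)^2\le\sum_bp_bm_b(\wh\nu_b)^2$, and we conclude as in part 1.

\emph{Part 3.} Let $X$ be uniform on $[N]$. Draw independent uniform signs $S$ and $h(1),\dots,h(N)$. Let $Y(0)=1/2$, and let $Y(1)$ be Bernoulli with mean $\frac12+S(\frac14h(X)-\frac18)$. Independently for each $i$, let $\pi^i=\frac12+\frac14h$ with probability $1/(k+1)$, and $\pi^i=\frac12$ otherwise. For each fixed $(h,S)$, Assumption~\ref{ass:rep} holds.

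Consider the event that only $\pi^0$ takes the first form and that the covariates are distinct. It is independent of $(h,S)$ and has probability at least $(1-n^2/N)/(e(k+1))$. On this event, averaging over $h$ gives $\P(A=1\mid S,X)=1/2$ and $\P(A=1,Y=1\mid S,X)=1/4$. All observations are then independent of $S$. Every estimator therefore satisfies
\[
\E(\wh\psi+S/8)^2\ge\frac{1-n^2/N}{64e(k+1)} .
\]
Since $\E(\psi+S/8)^2=1/(16N)$, taking $N$ large gives $\E(\wh\psi-\psi)^2\ge c/(k+1)$. The same bound holds for some fixed $(h,S)$, and it passes to calibration error as in Appendix~\ref{app:lower}.
\end{proof}

\section{Proofs for General Algorithms and Estimands}
\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:onecall}]
Consider an ideal process in which $A_t$ is drawn from $\wh\pi_t$ and everything else is unchanged. Condition on $P$, on all covariates and potential outcomes, and on the past. For each $a$, record $t$ is then kept with treatment $a$ with probability exactly $\kappa$. The kept records thus form a trial from $P$, of independent $\mathrm{Binomial}(n,2\kappa)$ size. By the Chernoff bound, the ideal failure probability is at most $\delta'$.

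Compare the real and ideal laws of $W$, $P$, the records and the keep decisions. They differ only in the conditional laws of the $A_t$. With $\wt\pi_t=\P(A_t=\cdot\mid\calF_t,P)$, their divergence is
\[
\sum_t\E\,\kl(\wt\pi_t\|\wh\pi_t)=\sum_t\E\,\kl(\wt\pi_t\|\bar\pi_t)+\sum_t\E\,\kl(\bar\pi_t\|\wh\pi_t)\le\Delta .
\]
The equality uses $\bar\pi_t=\E[\wt\pi_t\mid\calF_t]$. The inequality uses Lemma~\ref{lem:info} and $\kl(u\|v)\le(u-v)^2/(v(1-v))$.

Let $q$ be the real failure probability. Pinsker's inequality gives $q\le\delta'+\sqrt{\Delta/2}$. Data processing applied to the failure event gives $q\log(1/\delta')-\log2\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
We first note that under $\Lambda_0$ the kernels remain independent given the data. Reveal the coordinates $Z_t^j$ one at a time. The law of the next coordinate depends only on what has been revealed and on a single kernel $K_j$. Conditioning on it therefore changes only the $j$th factor of a product posterior.

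\emph{Part 1.} Apply the Efron--Stein inequality \cite[Theorem~3.1]{BLM} to this posterior, coordinatewise in an orthonormal basis:
\[
\E_0\|\psi-\wh\psi\|^2\le\sum_j\E_0\big\|\psi-\E_0[\psi\mid Z_{1:n},K_{-j}]\big\|^2 .
\]
Each conditional expectation has no larger risk than $\psi_j^\circ$.

\emph{Part 2.} The oracle $\psi_j^\circ=\frac1n\sum_tg_j(Z_t^{\le j})$ is unbiased, with variance at most $L^2/n$. This proves the first bound.

For the second, let the oracle use $\lfloor\sqrt n\rfloor$ records to fit a universally consistent regression $\wh f_j$ of $g_j$ on $Z^{<j}$, with values in $[-L,L]$ \cite{Stone}. It averages $g_j-\wh f_j$ over the remaining records and adds the integral of $\wh f_j$ under the law of $Z^{<j}$, which $K_{-j}$ determines. This estimator is unbiased. Its variance multiplied by $n$ is bounded and converges to $\E_K\Var_K(g_j\mid Z^{<j})$ for every $K$. Dominated convergence and part 1 give the claim.

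\emph{Part 3.} Under $\Lambda_0$, draw $K'$ from the posterior, independently of $K$ given the data. Let
\[
K^{(j)}=(K'_1,\dots,K'_j,K_{j+1},\dots,K_J).
\]
Since the posterior is a product, each $(K^{(j)},Z_{1:n})$ has the law of $(K,Z_{1:n})$. The vectors $K^{(j-1)}$ and $K^{(j)}$ agree outside coordinate $j$, so they give the same sample-mean oracle $\psi_j^\circ$. Hence
\[
\psi(K)-\psi(K')=\sum_j\Big[\big(\psi(K^{(j-1)})-\psi_j^\circ\big)+\big(\psi_j^\circ-\psi(K^{(j)})\big)\Big].
\]
By Hoeffding's inequality, each of these $2J$ differences has sub-Gaussian norm at most $CL/\sqrt n$. Now $\psi-\wh\psi$ is the conditional mean of their sum given $(K,Z_{1:n})$. Jensen's inequality therefore yields $\E_0e^F\le2$ for $F=cn(\wh\psi-\psi)^2/(J^2L^2)$.

The joint laws of $(K,Z_{1:n})$ under $\Lambda$ and $\Lambda_0$ have divergence $\KL(\Lambda\|\Lambda_0)$. The Donsker--Varadhan inequality gives $\E F\le\KL(\Lambda\|\Lambda_0)+\log2$, which completes the proof.
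\end{proof}

\end{document}
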